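# The thermodynamic limit of the information flow between mean-field subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

The bulk information flow between two subsystems has a closed form for linear Gaussian systems, but in general it involves a density in as many variables as there are components. We find its large-size limit for populations of noisy nonlinear units on tori, with smooth pairwise mean-field coupling of any strength and without detailed balance. From independent initial data with smooth positive densities, the flow converges in $L^1$ on bounded time intervals to the linear formula, evaluated on the fluctuations of the population densities. Our main result is the corresponding formula in the steady state. It assumes that the mean-field equation has finitely many linearly stable equilibria, limit cycles or quasi-periodic tori, that their basins are together dense, and that these states can be read off smoothly from the receiving population. For a single equilibrium, it follows that the flow can be estimated from nonlinear population averages, in a number that does not grow with the network. For a one-way drive of strength $\epsilon$ on noninteracting units, the limiting flow is $O(\epsilon^2)$ if the driver is at equilibrium. If the driver imprints a collective rhythm on the receiver, the flow stays above a positive constant however small $\epsilon$ is. The formulas are worked out for Kuramoto populations.

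## I. Introduction

Two brain regions, or two sectors of the climate system, act on each other through a very large number of nonlinear components. Statistical mechanics suggests that such an interaction should become simpler as that number grows. So we ask: what happens to the information flow between two subsystems in the thermodynamic limit, and which collective variables carry it?

Information flow in the sense used here originates in [1, 2]. Following earlier work on one-way interactions [3], Liang [4] defined the bulk flow $T_{A\to B}$ between two subsystems of a larger system. For a linear Gaussian system with drift matrix $a$ and covariance $\Sigma$, his formula reads

$$T_{A\to B}=\operatorname{tr}\big(a_{BA}\Sigma_{AB}\Sigma_{BB}^{-1}\big).\tag{1}$$

He found numerically that subsystem averages can give the wrong causal relation, and proposed the bulk flow as a way to diagnose emerging patterns. Estimators for nonlinear systems [5, 6] and an infinite-dimensional formalism [7] have since been developed. To our knowledge, the limit for nonlinear mean-field networks has not been determined.

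One might try to appeal to the central limit theorem for mean-field systems [8–10]. But the flow depends on the *score*, the gradient of the logarithm of the density of all the units, and weak convergence does not control it. Bounds on relative entropy and Fisher information [11–13] give the size of the departure from independence, whereas the flow requires its leading term. Precise asymptotics are available for Gibbs measures [14], but a network with directed couplings generally has no explicit stationary density. For nonequilibrium lattice gases, a Gaussian approximation of mutual information has recently been compared with exact values in small systems [15].

In this study we determine the score to the required order, including in steady states that oscillate collectively. It follows that (1), applied to the density fluctuations and with any collective phases treated as unknown, becomes exact in the limit. This holds for the smooth mean-field networks (2) below. In the steady state it requires the stability and visibility assumptions (S) and (V) of Section III, which exclude critical points and collective chaos.

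The proof uses the relative entropy method [16] with a quadratically corrected product measure, a device used for exclusion processes in [17]. Near a rhythm the correction is an infinite-dimensional version of the WKB expansion around a limit cycle [18]. The concentration argument follows Freidlin and Wentzell [19].

Section II treats finite times and Section III the steady state. Section IV draws the consequences for estimation and for emergent rhythms. Section V gives solvable examples, and Section VI is a summary.

## II. Information flow between two populations of a large network

### A. Setting

Let $X=X_1\sqcup\dots\sqcup X_p$ be a disjoint union of flat tori. Population $\alpha$ consists of $\nu_\alpha N$ units with states in $X_\alpha$. The fractions $\nu_\alpha$ are fixed positive rationals with sum 1, and $N\to\infty$ through the admissible integers. The dynamics is

$$dx_i=F_i\,dt+\sqrt2\,dw_i,\qquad F_i=\frac1N\sum_{j=1}^NK(x_i,x_j),\tag{2}$$

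where the $w_i$ are independent Wiener processes and $K(x,y)$ is any smooth vector field in $x$ depending smoothly on $y$. The part of $K$ independent of $y$ is the intrinsic dynamics of a unit. Different noise levels are obtained by rescaling the tori.

The empirical measure $m=N^{-1}\sum_i\delta_{x_i}$ lies in the compact set $\mathcal P$ of positive measures with mass $\nu_\alpha$ on $X_\alpha$. We write $K\eta(x)=\int K(x,y)\,\eta(dy)$. Population subscripts denote restrictions, marginals and blocks of operators. Fix two populations $A\ne B$, and let $B'$ be the union of all populations other than $B$.

Let $\rho$ be the joint density of all units. Since the noise is constant and the coupling additive, Theorem II.1 of [4] reduces to

$$T^N_{A\to B}=-E\sum_{i\in B}\big(\nabla_i\cdot k_i+k_i\cdot\nabla_i\log\rho_B\big),\qquad k_i=Km_A(x_i).\tag{3}$$

By integration by parts, (3) is unchanged if a smooth function of $x_B$ alone is subtracted from $k_i$.

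### B. The fluctuations of the population densities

The mean-field equation is

$$\dot\mu=\Delta\mu-\nabla\cdot(\mu K\mu).\tag{4}$$

Denote its semiflow on $\mathcal P$ by $\varphi_t$.

Let $H$ be the space of $L^2$ functions with zero integral on each $X_\alpha$. All operators act on $H$, their values being projected onto $H$ where necessary. An operator is *smoothing* if it has a smooth kernel. The norm $\|\cdot\|$ is that of $H^{-s}$, for a fixed integer $s>2+\frac12\max\dim X_\alpha$. It metrizes weak convergence on $\mathcal P$. Constants $C,c>0$ do not depend on $N$.

Along a smooth positive solution $\mu$ of (4), define

$$\mathcal L^\circ\eta=\Delta\eta-\nabla\cdot(\eta K\mu),\qquad D\eta=-\nabla\cdot(\mu K\eta),$$
$$Qf=-\nabla\cdot(\mu\nabla f),\qquad P^\circ\eta=\eta/\mu .$$

The linearization of (4) is $\mathcal L=\mathcal L^\circ+D$, with propagator $\Phi_{t,r}$. Only the smoothing operator $D$ connects different populations. For any smooth vector kernel $J$, integration by parts gives

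$$\operatorname{tr}\big[\eta\mapsto-\nabla\cdot(\mu J\eta)\big]=\int(\nabla_y\cdot J)(x,x)\,d\mu(x).\tag{5}$$

The fluctuation covariance obeys the Lyapunov equation

$$\dot\Sigma=\mathcal L\Sigma+\Sigma\mathcal L^*+2Q.\tag{6}$$

For independent units the covariance is $\Sigma^\circ=(P^\circ)^{-1}$. Explicitly, $\Sigma^\circ f=\mu(f-\bar f)$, where $\bar f$ is the $\mu$-mean of $f$ on each $X_\alpha$. It solves (6) with $\mathcal L^\circ$ in place of $\mathcal L$.

**Lemma II.1.** *Let $\Sigma$ solve (6), where $D$ may be any smooth family of smoothing operators. Suppose that at time $0$, $\Sigma$ is positive definite and $\Sigma-\Sigma^\circ$ is smoothing. Then $P=\Sigma^{-1}$ exists for $t\ge0$, the operator $M=P^\circ-P$ is smoothing, and*

$$\dot P+P\mathcal L+\mathcal L^*P+2PQP=0,\tag{7}$$

$$\frac12\frac d{dt}\log\det(P^\circ\Sigma)=\operatorname{tr}D-\operatorname{tr}(QM).\tag{8}$$

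*Proof.* Put $G=\Sigma-\Sigma^\circ$. Duhamel's formula gives

$$\begin{aligned}\Sigma_t&=\Phi_{t,0}\Sigma_0\Phi_{t,0}^*+2\int_0^t\Phi_{t,r}Q\Phi_{t,r}^*\,dr,\\ G_t&=\Phi_{t,0}G_0\Phi_{t,0}^*+\int_0^t\Phi_{t,r}(D\Sigma^\circ+\Sigma^\circ D^*)\Phi_{t,r}^*\,dr.\end{aligned}\tag{9}$$

By the second line $G$ is smoothing. Thus $\Sigma$ is Fredholm of index zero and its null vectors are smooth. By the first line it has none. Hence $P$ exists, and $M=P^\circ GP^\circ-P^\circ GPGP^\circ$ is smoothing. Inverting (6) gives (7).

Now let $S=P^\circ\Sigma$ and $Y=\mathcal L^{\circ*}+2P^\circ Q$. The equations for $\Sigma$ and $P^\circ$ give

$$S^{-1}\dot S=S^{-1}[S-I,Y]+PD\Sigma+D^*-2MQ.$$

The first term has trace zero, because $S-I$ is smoothing and commutes with $S^{-1}$. This proves (8). ∎

The counterpart of (1) for the fluctuations is

$$\mathcal T_{A\to B}=\operatorname{tr}(D_{BA}R_A),\qquad R=-P_{B'B'}^{-1}P_{B'B},\tag{10}$$

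where $R_A$ is the $A$-component of $R$. The operator $R$ is smoothing, since $P_{B'B}=-M_{B'B}$. Block inversion gives $R_A=\Sigma_{AB}\Sigma_{BB}^{-1}$. The form (10) has the advantage of remaining meaningful when $P$ has a kernel.

We also need two classical estimates.

**Lemma II.2.** *For each $t_1$ there is $c>0$ such that, from every initial configuration and for $t\le t_1$,*

$$E\exp\big(cN\|m_t-\varphi_tm_0\|^2\big)\le2 .$$

*If the units start independently with laws $\mu_{0,\alpha}/\nu_\alpha$, the same holds with $\varphi_t\mu_0$ in place of $\varphi_tm_0$.*

*Proof.* Let $\bar x_i$ have the same initial value and noise as $x_i$, but drift $K\varphi_tm_0$. These processes are independent, and their empirical measure $\bar m_t$ has mean $\varphi_tm_0$. The bounded differences inequality gives the estimate for $\bar m_t$. Gronwall's inequality gives

$$\|m_t-\bar m_t\|\le C\max_i|x_i-\bar x_i|\le C\int_0^t\|\bar m_r-\varphi_rm_0\|\,dr.$$

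Jensen's inequality completes the proof. The second case is identical. ∎

Next, for $\xi=m-\mu$ and smooth $f$, Itô's formula gives

$$\sqrt N\langle f,\xi_t\rangle=\sqrt N\langle\Phi_{t,0}^*f,\xi_0\rangle+\sqrt{\tfrac2N}\sum_i\int_0^t\nabla\Phi_{t,r}^*f(x_i)\cdot dw_i+O\Big(\sqrt N\int_0^t\|\xi_r\|^2dr\Big).\tag{11}$$

For independent initial data, the martingale central limit theorem then shows that $\sqrt N\xi_t$ converges in finite-dimensional distributions, with second moments, to a centered Gaussian field. Its covariance is the solution of (6) started from $\Sigma^\circ$.

### C. Derivation

We first show that the flow can be read from an approximation of the score. Put

$$u=\log\mu+M\xi,\qquad e_i=\nabla_i\log\rho-(\nabla u)(x_i),\qquad\mathcal E=E\sum_i|e_i|^2.\tag{12}$$

**Lemma II.3.** *If $P_{B'B'}$ is invertible and $E\|\xi\|^4=O(N^{-2})$, then*

$$|T^N_{A\to B}-\mathcal T_{A\to B}|\le C\big(N^{-1/2}+\sqrt{\mathcal E}+\mathcal E\big).$$

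*Proof. Step 1.* Take $f\in H_{B'}$ with $\|f\|_{H^s}\le1$. Set $g=P_{B'B'}^{-1}f$ and $v=\mu^{-1}\nabla\Delta^{-1}g$, so that $\nabla\cdot(\mu v)=g$. Integration by parts at fixed $x_B$ gives

$$E\Big[\frac1N\sum_{i\in B'}\big(\nabla\cdot v(x_i)+v(x_i)\cdot\nabla_i\log\rho\big)\,\Big|\,x_B\Big]=0.$$

By (12), the quantity inside the expectation is

$$\langle P^\circ g,\xi\rangle-\langle g,M\xi\rangle+O\big(\|\xi\|^2+N^{-1/2}|e|\big).$$

Its main part is $\langle Pg,\xi\rangle=\langle f,\xi_{B'}-R\xi_B\rangle$. Taking the supremum over $f$, we find that $\zeta=E[\xi_A-R_A\xi_B\mid x_B]$ satisfies

$$\big(E\|\zeta\|^2\big)^{1/2}\le C\big(N^{-1}+N^{-1/2}\sqrt{\mathcal E}\big).\tag{13}$$

*Step 2.* The predictor $\hat m_A=\mu_A+R_A\xi_B$ depends only on $x_B$. We may therefore replace $k_i$ in (3) by $K(m_A-\hat m_A)(x_i)$. When $\nabla_i$ falls on $\hat m_A$, it produces

$$\nabla_i\hat m_A=N^{-1}\nabla_yR_A(\cdot,x_i).\tag{14}$$

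By (5) with $J=KR_A$, these terms contribute $\mathcal T_{A\to B}+O(E\|\xi\|)$ to (3). Conditioning the other terms on $x_B$ gives

$$T^N_{A\to B}=\mathcal T_{A\to B}-E\sum_{i\in B}\big[(\nabla\cdot K\zeta)(x_i)+K\zeta(x_i)\cdot\nabla_i\log\rho_B\big]+O(N^{-1/2}).$$

*Step 3.* Write $\nabla_i\log\rho_B=\nabla\log\mu(x_i)+b_i$. The marginal score is the conditional expectation of the joint score, so $E\sum_{i\in B}|b_i|^2\le C(1+\mathcal E)$. The last sum equals

$$-N\langle P^\circ D_{BA}\zeta,\xi_B\rangle+\sum_{i\in B}K\zeta(x_i)\cdot b_i=O\big(N\|\zeta\|\|\xi\|+\sqrt N\|\zeta\|\,|b|\big).$$

Now apply (13) and the Cauchy–Schwarz inequality. ∎

It remains to bound $\mathcal E$. For any smooth $U(t,x_1,\dots,x_N)$, the Fokker–Planck equation gives

$$\frac d{dt}E[\log\rho-U]+E|\nabla\log\rho-\nabla U|^2=E\big[\Delta U+|\nabla U|^2-F\cdot\nabla U-\nabla\cdot F-\partial_tU\big].\tag{15}$$

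To choose $U$, define

$$\mathcal V(m)=\langle\log\mu,m\rangle+\tfrac12\langle\xi,M\xi\rangle,$$
$$\mathcal H(m,u)=\int\big(\Delta u+|\nabla u|^2-Km\cdot\nabla u-\nabla\cdot Km\big)\,dm.$$

The first variation of $\mathcal V$ is the function $u$ in (12).

**Lemma II.4.** *If $M$ is symmetric and smoothing and $P=P^\circ-M$ solves (7), then $\mathcal H(m,u)-\partial_t\mathcal V(m)=O(\|\xi\|^3)$.*

*Proof.* The left side is a continuous polynomial of degree at most three in $\xi\in H^{-s}$. We show that its terms of degree at most two vanish. It suffices to do so for small smooth $\xi$. Then $m=\mu+\xi$ is a positive density. With $q=\log m-u$, integration by parts gives

$$\mathcal H(m,u)=\int|\nabla q|^2dm+\big\langle q,\Delta m-\nabla\cdot(mKm)\big\rangle.$$

Up to a constant on each $X_\alpha$, $q=P\xi-\xi^2/(2\mu^2)$ to second order. Also $\Delta m-\nabla\cdot(mKm)=\dot\mu+\mathcal L\xi$ to first order. Hence, to second order,

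$$\mathcal H=\langle P\dot\mu,\xi\rangle+\big\langle\xi,(PQP+P\mathcal L+\tfrac12\dot P^\circ)\xi\big\rangle.$$

On the other hand, $\partial_t\mathcal V=\langle P\dot\mu,\xi\rangle+\frac12\langle\xi,\dot M\xi\rangle$. The two expressions agree by (7). ∎

Take $U=N\mathcal V(m)$. Then

$$\nabla_iU=\nabla u(x_i),\qquad\Delta_iU=\Delta u(x_i)+N^{-1}(\nabla_x\cdot\nabla_yM)(x_i,x_i),$$

and $\nabla_i\cdot F_i=(\nabla\cdot Km)(x_i)+N^{-1}(\nabla_y\cdot K)(x_i,x_i)$. By (5), the bracket on the right of (15) is

$$N(\mathcal H-\partial_t\mathcal V)+\operatorname{tr}(QM)-\operatorname{tr}D+O(\|\xi\|).\tag{16}$$

Start from independent units. Let $\mathcal K_t$ be the relative entropy of $\rho_t$ with respect to the product law associated with $\mu_t$, and recall that $S=P^\circ\Sigma$. Integrating (15), and using (8) and Lemmas II.2 and II.4, we get

$$\mathcal K_t+\int_0^t\mathcal E\,dr=\frac N2E\langle\xi_t,M_t\xi_t\rangle-\frac12\log\det S_t+O(N^{-1/2}).$$

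Since $M\Sigma=S-I$, the right side tends to $\frac12\sum_j(s_j-1-\log s_j)$, where the $s_j\ne1$ are the eigenvalues of $S_t$.

The corresponding eigenfunctions are smooth, and can be chosen orthogonal for both $\Sigma^\circ$ and $\Sigma$. Test $\sqrt N\xi_t$ against finitely many of them. The central limit theorem under both laws, the data processing inequality and lower semicontinuity of relative entropy then give

$$\liminf_N\mathcal K_t\ge\tfrac12\sum_j(s_j-1-\log s_j).$$

Therefore $\int_0^t\mathcal E\,dr\to0$. With Lemma II.3, we have proved the following.

**Theorem II.5.** *Let the units of (2) start independently with smooth positive densities $\mu_{0,\alpha}/\nu_\alpha$, and let $\Sigma$ solve (6) from $\Sigma^\circ$. Then, for every $t_1<\infty$,*

$$\int_0^{t_1}\Big|T^N_{A\to B}-\operatorname{tr}\big(D_{BA}\Sigma_{AB}\Sigma_{BB}^{-1}\big)\Big|\,dt\longrightarrow0 .$$

## III. Information flow in the steady state

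For each $N$, system (2) has a unique stationary density $\rho$, which is smooth and positive. From now on $T^N_{A\to B}$ refers to this density. When the network oscillates collectively, $\rho$ is spread over all phases and is far from a product.

A *stable collective state of dimension $k\ge0$* is a smooth embedding $\theta\mapsto\mu_\theta$ of $\mathbb T^k$ into the smooth positive densities in $\mathcal P$, together with $\omega\in\mathbb R^k$, such that:

1. $\mu_{\theta+t\omega}$ solves (4) for every $\theta$;
2. along these solutions, $\|\pi_{\theta+t\omega}\Phi_{t,0}\|_{H\to H}\le Ce^{-ct}$.

Here $\tau=\partial_\theta\mu_\theta:\mathbb R^k\to H$, and $\pi_\theta$ is the orthogonal projection onto the complement $\tau^\perp$ of its range. The case $k=0$ is a linearly stable equilibrium. The case $k=1$, $\omega\ne0$ is a linearly stable limit cycle. Our assumptions are as follows.

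**(S)** There are finitely many disjoint stable collective states $\Gamma_l$, with union $\Gamma$, such that $\varphi_tm$ approaches $\Gamma$ for a dense set of $m\in\mathcal P$.

**(V)** $\Gamma$ is *visible in $B$*: the restriction $\mu\mapsto\mu_B$ is injective on $\Gamma$, and $\tau_B$ has full rank $k$ at every point of each state.

For a single equilibrium, (V) is automatic.

### A. Concentration

Let $d(m)$ be the distance from $m$ to $\Gamma$.

**Lemma III.1.** *Under (S), the stationary law satisfies $E\,d^4=O(N^{-2})$, and $\Pr(d>r)=O(e^{-cN})$ for each $r>0$ and some $c=c(r)>0$.*

*Proof.* The difference $\xi_t=\varphi_tm-\mu_{\theta+t\omega}$ solves $\dot\xi=\mathcal L\xi-\nabla\cdot(\xi K\xi)$. The last term is $O(\|\xi\|^2)$ in $H^{-s-1}$. By parabolic smoothing, $\xi_t=\Phi_{t,0}\xi_0+O(\|\xi_0\|^2)$ on bounded intervals. The tangential part of $\Phi_{t,0}\xi_0$ can be absorbed in a shift of $\theta$. Hence there is $t_0\ge1$ such that, for all small $r$,

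$$d(\varphi_{t_0}m)\le\tfrac14d(m)\qquad\text{when }d(m)\le r.\tag{17}$$

By Lemma II.2, the probability of leaving $\{d\le r\}$ in one step of length $t_0$ is at most $2e^{-c_0N}$.

We next bound the probability of returning. Fix $\delta>0$. By (S) and compactness, the basin of $\Gamma$ contains a finite set that is $\delta$-dense in $\mathcal P$ for the quadratic Wasserstein distance, taken within populations. Choose $n$ so that $\varphi_{nt_0}$ maps this set into $\{d<r/2\}$. Approximate its elements by empirical measures and match the units optimally. For large $N$, every configuration $x$ is then within Euclidean distance $2\delta\sqrt N$ of a configuration $x'$ from which $d(m_{nt_0})\le r$ has probability at least $1/2$.

Add $(1-t)_+(x-x')$ to the process started at $x'$. The Lipschitz constant of $F$ is bounded in $N$. By Girsanov's theorem, the law of the shifted process has relative entropy at most $C_1\delta^2N$ with respect to the process started at $x$, with $C_1$ independent of $\delta$. So from $x$ the event $d(m_{nt_0})\le r$ has probability at least $\frac14e^{-2C_1\delta^2N}$.

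In the steady state, entering and leaving $\{d\le r\}$ between times $0$ and $nt_0$ are equally likely. Thus

$$\tfrac14e^{-2C_1\delta^2N}\Pr(d>r)\le2ne^{-c_0N}.$$

Choosing $2C_1\delta^2<c_0$ proves the exponential bound. Finally, stationarity, (17) and Lemma II.2 give $\|d\|_{L^4}\le\frac14\|d\|_{L^4}+CN^{-1/2}$. ∎

### B. Fluctuations with an unknown phase

Since $\Phi_{t,0}\tau(\theta)=\tau(\theta+t\omega)$, the operators $\pi\Phi$ form an exponentially decaying cocycle. Along the orbit that reaches $\theta$ at time $0$, define the transverse covariance

$$\Sigma^\perp_\theta=2\int_{-\infty}^0\pi_\theta\Phi_{0,r}Q\Phi_{0,r}^*\pi_\theta\,dr.\tag{18}$$

Letting the initial time tend to $-\infty$ in (9) shows that $\Sigma_\theta^\perp-\Sigma_\theta^\circ$ is smoothing. Its kernel is also smooth in $\theta$. Indeed, write the cocycle as a product of time-one maps. By Leibniz's rule, its $\theta$-derivatives of order $j$ are $O((1+t)^je^{-ct})$.

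As in Lemma II.1, $\Sigma^\perp_\theta$ is invertible on $\tau^\perp$. Let $P_\theta$ be its inverse there, extended by

$$P_\theta\tau=0 .\tag{19}$$

This amounts to giving the phases infinite variance. Under (V), no nonzero tangent vector vanishes on $B$, so $P_{B'B'}$ is invertible. Formula (10) therefore defines a function $\mathcal T_{A\to B}(\theta)$ on $\Gamma$, and (19) implies

$$R\tau_B=\tau_{B'}.\tag{20}$$

**Lemma III.2.** *The operator $M_\theta=P^\circ_\theta-P_\theta$ is smoothing and smooth in $\theta$, and $P_{\theta+t\omega}$ solves (7). Moreover,*

$$\operatorname{tr}D-\operatorname{tr}(QM)=\tfrac12\,\omega\cdot\partial_\theta\ell,\qquad\ell(\theta)=\log\det\big[P^\circ(\Sigma^\perp_\theta+\tau\tau^*)\big].\tag{21}$$

*Proof.* Solve (6) from $\Sigma_\theta^\perp+\tau\tau^*$. By (9), $\pi\Sigma_t\pi=\Sigma^\perp_{\theta+t\omega}$. For $\kappa>0$, the operator $\Sigma^\kappa=\Sigma+\kappa\tau\tau^*$ also solves (6), and

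$$(\Sigma^\kappa)^{-1}=\Sigma^{-1}-\Sigma^{-1}\tau\big(\kappa^{-1}+\tau^*\Sigma^{-1}\tau\big)^{-1}\tau^*\Sigma^{-1}.\tag{22}$$

As $\kappa\to\infty$, the finite-rank term converges with all derivatives. The limit of (22) annihilates $\tau$ and inverts $\pi\Sigma\pi$ on $\tau^\perp$, so it is $P_{\theta+t\omega}$. This proves the assertions about $M$ and (7).

Taking the Schur complement of the block $\pi\Sigma\pi$ gives

$$\log\det(P^\circ\Sigma_t^\kappa)-k\log\kappa\to\ell(\theta+t\omega).$$

Integrate (8) for $\Sigma^\kappa$ in time and let $\kappa\to\infty$ to obtain (21). ∎

### C. The score and the flow

By compactness, finitely many Fourier coefficients embed $\Gamma$ in a Euclidean space. Composing them with a tubular retraction gives a smooth phase $\Theta(m)$, which also records the index $l$, with $\Theta(\mu_\theta)=\theta$. **Under (V), we use only coefficients of $m_B$.**

Let $\chi$ be a smooth cutoff in these coefficients, supported where $\Theta$ is defined and equal to $1$ on a neighborhood $\Omega$ of $\Gamma$. Functions of $\Theta$ are extended by multiplying by $\chi$. We compute on $\Omega$ only. Its complement has exponentially small probability, and $E|\nabla\log\rho|^2=-E\,\nabla\cdot F=O(N)$, so its contribution to each expectation below is exponentially small.

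Evaluate $\mu$, $M$ and the other operators at $\Theta(m)$, and put $\xi=m-\mu_\Theta$. Then $\|\xi\|\le Cd(m)$. Let $h$ be the first variation of $\Theta$. It is a smooth $\mathbb R^k$-valued function on $X$, with $\langle h,\tau\rangle=I+O(\|\xi\|)$.

For smooth $g$, the generator of (2) applied to $g(\Theta)$ equals $\omega\cdot\partial_\theta g(\Theta)+O(\|\xi\|+N^{-1})$. Stationarity gives

$$E\big[\omega\cdot\partial_\theta g(\Theta)\big]=O(N^{-1/2}).\tag{23}$$

Now take $U=N\mathcal V_{\Theta(m)}(m)$ in (15), where the time derivatives vanish. By (19),

$$\partial_\theta\mathcal V=\langle P\tau,\xi\rangle+\tfrac12\langle\xi,\partial_\theta M\,\xi\rangle=\tfrac12\langle\xi,\partial_\theta M\,\xi\rangle.$$

The first variation of $U/N$ is $\tilde u=u+\partial_\theta\mathcal V\cdot h$. At $\xi=0$, the derivative of $\mathcal H$ with respect to $u$ in the direction $h$ is

$$\int\big(\Delta h+2\nabla\log\mu\cdot\nabla h-K\mu\cdot\nabla h\big)\,d\mu=-\langle h,\dot\mu\rangle=-\omega.$$

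Lemma II.4 therefore yields

$$\mathcal H(m,\tilde u)=\mathcal H(m,u)-\omega\cdot\partial_\theta\mathcal V+O(\|\xi\|^3)=O(\|\xi\|^3).$$

Up to constants on each $X_\alpha$, we also have $\partial_\theta u=P\tau+O(\|\xi\|)=O(\|\xi\|)$. So the second variation of $U/N$ is $M+O(\|\xi\|)$. Computing as in (16),

$$E|\nabla\log\rho-\nabla U|^2=E\big[\operatorname{tr}(QM)-\operatorname{tr}D+O(N\|\xi\|^3+\|\xi\|)\big]=O(N^{-1/2}),$$

by (21), (23) and Lemma III.1. Replacing $\tilde u$ by $u$ costs $O(NE\|\xi\|^4)=O(N^{-1})$. Thus $\mathcal E=O(N^{-1/2})$.

Finally, assume (V) and repeat the proof of Lemma II.3. Steps 1 and 3 are carried out at fixed $x_B$, hence at fixed $\Theta$, and do not change. In Step 2, equation (14) acquires the term

$$N^{-1}\big(\tau_A-R_A\tau_B+(\partial_\theta R_A)\xi_B\big)\nabla h(x_i).$$

By (20) this is $O(\|\xi\|/N)$, so its total contribution is $O(N^{-1/2})$.

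If the components of $\omega$ are rationally independent, (23) applied to characters shows that the phase on that torus becomes uniform. We have thus obtained the main theorem.

**Theorem III.3.** *Consider the steady state of (2) under (S).*

*(a) The score satisfies*

$$E\Big[1_\Omega\sum_{i=1}^N\big|\nabla_i\log\rho-\nabla\big(\log\mu_\Theta+M_\Theta(m-\mu_\Theta)\big)(x_i)\big|^2\Big]=O(N^{-1/2}).$$

*(b) If (V) also holds, then*

$$T^N_{A\to B}=E\big[1_\Omega\,\mathcal T_{A\to B}(\Theta)\big]+O(N^{-1/4}).$$

*(c) If, in addition, each frequency vector has rationally independent components, then*

$$T^N_{A\to B}=\sum_lp_l^N\int_{\Gamma_l}\operatorname{tr}(D_{BA}R_A)\,d\theta+o(1).\tag{24}$$

*Here $d\theta$ is the normalized uniform measure, and $p_l^N$ is the probability that $\Gamma_l$ is the state nearest to $m$.*

The condition in (c) holds for equilibria and limit cycles. With a single collective state, the flow converges.

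## IV. Estimation of the flow and the emergence of rhythms

### A. Estimation from population averages

Let $\Pi$ be the projection onto the Laplace eigenfunctions of the tori $X_\alpha$ with eigenvalues in $(0,n]$. Record the population averages of these functions, and apply to them the linear estimator of [4]. This estimator regresses the increments on the current values and inserts the result in (1). Let $\hat T^{N,n}_{A\to B}$ be its limit as the record length tends to infinity and then the time step tends to zero.

**Theorem IV.1.** *If (S) holds with a single equilibrium, then for every $j$,*

$$\lim_{N\to\infty}\big|\hat T^{N,n}_{A\to B}-T^N_{A\to B}\big|=O(n^{-j})\qquad(n\to\infty).$$

*Proof.* In the steady state, the first term on the right of (11) is $O(e^{-ct})$ in $L^2$. Letting $N\to\infty$ and then $t\to\infty$ shows that the covariance of $\sqrt N\xi$ converges to $\Sigma$, given by (18) with $\pi=I$. The drift of $\langle f,m\rangle$ is $\langle\mathcal L^*f,\xi\rangle+O(\|\xi\|^2)$.

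Let $\Sigma_n^{-1}$ be the inverse of $\Pi\Sigma\Pi$ on the range of $\Pi$, extended by zero. Define $\Sigma_{BB,n}^{-1}$ likewise. The fitted drift matrix tends to $\Pi\mathcal L\Sigma\Sigma_n^{-1}$, so

$$\hat T^{N,n}_{A\to B}\to\operatorname{tr}\big(\Pi_B\mathcal L\,\Sigma\Sigma_n^{-1}\,\Sigma_{AB}\,\Sigma_{BB,n}^{-1}\big).$$

The operators $I-\Sigma\Sigma_n^{-1}$ are uniformly bounded and vanish on the range of $\Sigma\Pi$. For any smoothing $Z$, it follows that

$$(I-\Sigma\Sigma_n^{-1})Z=(I-\Sigma\Sigma_n^{-1})\Sigma(I-\Pi)PZ$$

decays in norm faster than any power of $n$. Apply this with $Z=\Sigma_{AB}$, and apply its analogue within $B$ with $Z=\Sigma_{BA}$. The norm and rank of $\Pi\mathcal L$ grow only polynomially. Hence the trace is $\operatorname{tr}(D_{BA}\Sigma_{AB}\Sigma_{BB}^{-1})+O(n^{-j})$. Theorem III.3 completes the proof. ∎

### B. The flow carried by a collective rhythm

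Consider two populations with $A$ autonomous. Call $B$ a *passive receiver* if its units have drift

$$F_i=f(x_i)+\epsilon K_1m_A(x_i),\qquad0<|\epsilon|\le1,$$

with $f$ and $K_1$ smooth. For fixed $N$ the flow vanishes as $\epsilon\to0$. In the thermodynamic limit it need not.

**Theorem IV.2.** *Let $A$ satisfy (S) with a single state of dimension $k$ and rationally independent frequencies, and let $B$ be a passive receiver. Then the pair satisfies (S) with a single state $\mu_\theta$ of dimension $k$. Assume that this state is visible in $B$. Let $g_1,\dots,g_k$ be an orthonormal basis in $L^2(\mu_{\theta,B})$ of the span of the functions $\partial_{\theta_j}\log\mu_{\theta,B}$, and put*

$$\Lambda=\int_{\mathbb T^k}\sum_{j=1}^k\int|\nabla g_j|^2\,d\mu_{\theta,B}\,d\theta .$$

*There are $\lambda,C>0$, independent of $\epsilon$, such that*

$$k\lambda\le\Lambda\le\lim_{N\to\infty}T^N_{A\to B}\le\Lambda+C\epsilon^2(1+\Lambda).\tag{25}$$

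So an equilibrium sends a flow of order at most $\epsilon^2$, while $k$ visible phases send at least $k\lambda$ nats per unit time.

*Proof.* Given the density of $A$, that of $B$ solves a linear Fokker–Planck equation on a torus. By Doeblin's condition and parabolic smoothing, its propagator $\Phi_{BB}$ decays exponentially on $H_B$ in every Sobolev norm, uniformly in $\epsilon$.

Starting this equation in the remote past defines $\mu_{\theta,B}$. It is smooth in $\theta$ by the argument following (18). It is bounded above and below uniformly in $\epsilon$, and $\tau_B=O(\epsilon)$. If the density of $A$ approaches its collective state, it stays close to an orbit of that state on every sufficiently late time window of fixed length. Since $B$ forgets its past exponentially, the pair then approaches $\{\mu_\theta\}$. The basin is therefore dense.

Transverse decay in $A$ makes the increments of the tangential component summable. So there is a bounded linear map $\vartheta$ into $\mathbb R^k$ with $\Phi_{AA}(t,0)=\tau_A\vartheta+O(e^{-ct})$. Duhamel's formula gives

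$$\begin{aligned}Z_t&:=\Phi_{BA}(t,0)-\tau_B(\theta+t\omega)\vartheta\\&=\int_0^t\Phi_{BB}(t,r)D_{BA}\big[\Phi_{AA}(r,0)-\tau_A\vartheta\big]dr-\Phi_{BB}(t,0)\tau_B(\theta)\vartheta.\end{aligned}$$

The kernel of $Z_t$ and each of its derivatives are $O(|\epsilon|e^{-c't})$. This proves transverse stability, and hence (S).

A function in $H_B$ orthogonal to $\tau_B$ is orthogonal to $\tau$. On such functions, (18) splits into a contribution from $Q_B$ and one from $Q_A$. The first is $\Sigma_B^\circ$, because $D_{BB}=0$. The second is

$$G'=2\int_0^\infty Z_tQ_AZ_t^*\,dt,$$

with $Z_t$ taken along the orbit ending at $\theta$. It is nonnegative, and its kernel is $O(\epsilon^2)$ with all derivatives.

Let $P^B$ and $P'$ be the inverses of the compressions of $\Sigma_B^\circ+G'$ and $\Sigma_B^\circ$ to $\tau_B^\perp$, extended by zero. By (22) and the resolvent identity,

$$P^\circ_B-P'=\sum_jg_j\otimes g_j,\qquad0\le P'-P^B\le P'G'P'.\tag{26}$$

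Now take $\Sigma^\kappa$ from the proof of Lemma III.2. Its block $\Sigma^\kappa_{BB}$ solves (6) on $H_B$, with $D$ replaced by $D_{BA}\Sigma^\kappa_{AB}(\Sigma^\kappa_{BB})^{-1}$. Apply (8) to it and let $\kappa\to\infty$ as in that proof. We obtain

$$\mathcal T_{A\to B}-\operatorname{tr}\big[Q_B(P_B^\circ-P^B)\big]=\tfrac12\,\omega\cdot\partial_\theta\ell_B$$

for a smooth function $\ell_B$. The right side integrates to zero. By Theorem III.3 and (26),

$$\lim_NT^N_{A\to B}=\Lambda+\int\operatorname{tr}\big[Q_B(P'-P^B)\big]\,d\theta.$$

The integrand lies between $0$ and $\operatorname{tr}(Q_BP'G'P')$. Since $P'\eta=\eta/\mu-\sum_jg_j\langle g_j,\eta\rangle$ up to a constant, this trace is at most $C\epsilon^2\big(1+\sum_j\int|\nabla g_j|^2d\mu_B\big)$.

Finally, each $g_j$ has mean zero and norm one in $L^2(\mu_{\theta,B})$. The Poincaré inequality, which is uniform in $\theta$ and $\epsilon$, gives $\Lambda\ge k\lambda$. ∎

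## V. Examples

### A. One-way causal relation

Take two populations of $n=N/2$ oscillators on $\mathbb R/2\pi\mathbb Z$, with $\omega\ne0$ and $\gamma\ge0$:

$$\begin{aligned}dx_i&=\Big[\omega+\frac\gamma n\sum_{j\in A}\sin(x_j-x_i)\Big]dt+\sqrt2\,dw_i,&&i\in A,\\ dx_i&=\frac\epsilon n\sum_{j\in A}\sin(x_j-x_i)\,dt+\sqrt2\,dw_i,&&i\in B.\end{aligned}$$

Here $T^N_{B\to A}=0$. In a rotating frame the driver is the noisy Kuramoto model, for which the following is known [20, 21].

- For $\gamma<2$, the uniform density attracts every solution.
- For $\gamma>2$, there is a circle of synchronized densities. It has a transverse spectral gap and attracts every initial density with nonzero first Fourier coefficient.

So (S) holds in both cases.

Let $\gamma<2$ and $\beta=1-\gamma/2$. The linearized harmonics decouple, and only the first connects the populations. The limits $a,b$ of $n^{-1/2}\sum e^{ix_j}$ over $A$ and $B$ have drifts $(-\beta+i\omega)a$ and $-b+\epsilon a/2$. Their noises are independent, with variance $2\,dt$. Solving (6) gives $E|a|^2=1/\beta$, $\frac\epsilon2\operatorname{Re}E(b\bar a)=v$ and $E|b|^2=1+v$, with $v$ as below. Thus

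$$\lim_NT^N_{A\to B}=\frac{2v}{1+v},\qquad v=\frac{\epsilon^2(1+\beta)}{4\beta\,[(1+\beta)^2+\omega^2]}.\tag{27}$$

For every $\epsilon\neq0$, this tends to $2$ as $\gamma\uparrow2$.

Let $\gamma>2$, and let $r>0$ be the order parameter of the driver. The receiver has density $\psi(x-\theta)$, where $\psi$ is stationary for the drift $-\omega-\epsilon r\sin x$. Its coefficients $\psi_j=\int e^{ijx}\psi$ satisfy

$$(1+i\omega)\psi_1=\tfrac12\epsilon r(\psi_0-\psi_2)\ne0,$$

so (V) holds. As $\epsilon\to0$, we have $\psi\propto1+\epsilon c_1\cos(x-x_0)+O(\epsilon^2)$ with $c_1\ne0$. Hence $g_1$ tends to a normalized first harmonic, and $\Lambda\to1$. By (25) and (27),

$$\lim_{\epsilon\to0}\lim_{N\to\infty}T^N_{A\to B}=\begin{cases}0,&\gamma<2,\\1,&\gamma>2.\end{cases}$$

In this limit, the onset of synchrony raises the flow by exactly one nat per unit time.

### B. Mutually causal relation

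Keep the same populations, with $\omega=\gamma=0$. Let $A$ drive $B$ through $\epsilon_1\sin(q(x_j-x_i))$, with an integer $q\ge2$. Let $B$ drive $A$ through $\epsilon_2\sin(x_j-x_i)$.

Since $|K\xi|\le C(|\epsilon_1|+|\epsilon_2|)\min(1,\|\xi\|_{L^2})$, the $L^2$ energy estimate shows that the uniform density is globally and exponentially stable for small couplings. The harmonics decouple again. Formula (27), with time rescaled by $q^2$ for the $q$th harmonic, gives

$$\lim_NT^N_{A\to B}=\frac{2q^2\epsilon_1^2}{8q^2+\epsilon_1^2},\qquad\lim_NT^N_{B\to A}=\frac{2\epsilon_2^2}{8+\epsilon_2^2}.$$

Averages of the harmonics below $q$ reproduce the second flow and return zero for the first. For $0<|\epsilon_2|\ll|\epsilon_1|$ they therefore reverse the dominant direction. The number of averages needed in Theorem IV.1 depends on the form of the coupling, although not on the size of the network.

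## VI. Summary

For smooth mean-field networks of noisy units on tori, the thermodynamic limit of the bulk information flow is governed by

$$\mathcal T_{A\to B}=\operatorname{tr}(D_{BA}R_A).$$

Here $D_{BA}$ is the linearized action of one population density on the other. The operator $R_A$ is the regression of the fluctuations of $A$ on those of $B$.

From independent initial data with smooth positive densities, the formula holds in $L^1$ on bounded time intervals. In the steady state it holds under (S) and (V), with the phases treated as unknown and the result averaged over the collective states. For a single equilibrium, sufficiently many nonlinear averages recover the flow to any accuracy. For a passive receiver, each visible collective phase carries a flow that does not vanish with the coupling strength.

We have not treated critical points, steady states with collective chaos, unbounded state spaces or disordered couplings. In the chaotic case nearby macroscopic trajectories separate, and the argument of Section III does not apply.
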